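\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Csym}{C^{\mathrm{sym}}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}

\title{The Welfare Limits of Competition for Captive Consumers\\ with Many Firms and Private Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Firms with zero marginal cost sell a homogeneous good to consumers who share a demand curve and differ in which firms they consider. I characterize the pairs of consumer surplus and industry profit that can arise in equilibrium, allowing any number of firms, any pattern of consideration, any public or private information, and any nonincreasing, left-continuous demand with finite surplus. The distribution of the profit earned on a consumer is always a mixture of the distributions found in symmetric duopolies. With a unique monopoly price, the welfare set is therefore the convex hull of the symmetric duopoly outcomes. If consumer surplus is also concave in profit, it is exactly the lens that Tekdir (2026) obtains for public segmentations of a duopoly. Private information does enlarge what a given market can reach. I determine all equilibrium distributions for every duopoly, symmetric or not, and for every symmetric oligopoly.
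\end{abstract}

\section{Introduction}

A seller's data help it guess whether a customer is also looking elsewhere. Its rivals hold different data and make different guesses. An observer who wants to know what this means for consumers faces several unknowns: how many firms compete, who considers whom, and what each firm knows. This paper asks which combinations of consumer surplus and industry profit remain possible when all three are left unrestricted.

\citet{tekdir2026} answers the question for two firms that see the same information and face a demand curve with increasing elasticity. The outcomes form a lens, bounded on one side by the chord from Bertrand competition to monopoly and on the other by the outcomes of symmetric duopolies. His proof uses the explicit duopoly equilibrium, and he leaves more firms and general demand open. With three or more asymmetric firms, no general formula for equilibrium is available \citep{av2022}. Private information raises a further difficulty, because it can support higher prices than any public signal \citep{bbm2021}. There is thus reason to expect the lens to grow.

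\paragraph{Results} Throughout, the good is homogeneous, marginal cost is zero, and all consumers have the same demand curve, which is nonincreasing and left-continuous and has finite surplus. Call the profit earned on a consumer the \emph{offer} she pays, and scale the monopoly offer to one.

A distribution of offers arises in some equilibrium of some market if and only if it has a density $g$ on $(0,1)$ with $x^3g(x)$ nondecreasing. Equivalently, it is a mixture of symmetric duopoly distributions (Theorem~\ref{thm:dist}). This gives the welfare set for every such demand curve (Theorem~\ref{thm:welfare}). With a unique monopoly price, the set is the convex hull of the symmetric duopoly outcomes. If consumer surplus is also concave in profit, the set is the lens: additional firms and private signals add no new point. Under strict concavity, a market reaches the interior of the upper edge exactly when nobody considers more than two firms and all firms have the same captive-to-reach ratio, strictly between zero and one (Theorem~\ref{thm:edges}).

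I then fix the market and vary only the information. For every duopoly I find all combinations of an offer distribution and a pair of profits (Theorem~\ref{thm:duo}). Under the conditions that give the lens, this yields the exact range of consumer surplus at each pair of profits. For every symmetric oligopoly I find all joint distributions of the offer paid and the number of firms considered (Theorem~\ref{thm:count}). Closed forms follow for the welfare set at a known captive share and for the largest profit of an asymmetric duopoly.

\paragraph{Mechanism} The argument does not solve for equilibria. Take any interval of offers. A firm whose offer falls in it could move to its bottom, and could also move to its top. If the winning offer lies in the interval and no other offer does, the winner keeps the sale under either move. If two or more offers lie there, each of these firms gets the sale by moving down. In both cases the deviations collect at least two sales for each actual sale. Since none of them is profitable, the average offer paid within the interval is at least the harmonic mean of its endpoints. A symmetric duopoly meets this bound with equality throughout its support, and the bound forces every other market to be a mixture of such duopolies.

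\paragraph{Outline} Section~\ref{sec:model} sets up the model. Section~\ref{sec:set} derives the welfare set, and Section~\ref{sec:edges} studies its edges. Section~\ref{sec:known} treats a known composition, Section~\ref{sec:linear} gives numbers for linear demand, and Section~\ref{sec:end} concludes. Proofs not given in the text appear in the Appendix.

\subsection{Related Literature}

The model descends from \citet{varian1980}, \citet{bj1983}, and \citet{narasimhan1988}; \citet{av2022} study general consideration sets. I take from \citet{av2019} the device of treating consumer surplus as a function of profit and ranking markets by single crossing. \citet{aw2026} formalize the passage from prices to offers when profit increases in price. \citet{albrecht2020}, \citet{bbm2020}, and \citet{csz2026} study optimal segmentations of a given market, in the tradition of \citet{bbm2015}.

Two papers are closest. Theorems~\ref{thm:welfare} and~\ref{thm:edges} extend Theorems~1 and~2 of \citet{tekdir2026}. \citet{bbm2021} allow arbitrary information in symmetric markets with unit demand and find the highest distribution of sale prices in the sense of first-order stochastic dominance. The uniform price cuts that I use in Section~\ref{sec:known} are theirs, as is the largest profit of a symmetric duopoly. Their bound describes the top of the set of equilibrium distributions. Theorem~\ref{thm:count} describes the whole set, and Theorem~\ref{thm:duo} does so for two asymmetric firms. The additional ingredient is the pairing of upward and downward deviations on an interval. Describing equilibria by obedience constraints follows \citet{bm2016}.

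\section{Model}\label{sec:model}

\subsection{Consumers, Firms, and Information}

There are $n\ge2$ firms with zero marginal cost and a unit mass of consumers. A consumer considers a nonempty set $S$ of firms and buys $D(p)$ units at the lowest price $p$ among them. Ties are split equally. A \emph{market} is a distribution $\gamma=(\gamma_S)$ of consideration sets. Firm $i$ has $\gamma_i=\gamma_{\{i\}}$ captives and \emph{reach} $r_i=\sum_{S\ni i}\gamma_S$. The total captive share is $\kappa=\sum_i\gamma_i$.

An \emph{information structure} gives each firm a signal in a standard Borel space. The joint distribution of $S$ and the signals is arbitrary. Each firm sees its own signal and sets a price $p_i\ge0$, possibly at random. Equilibrium means Bayes--Nash equilibrium. A public segmentation is the special case in which all signals coincide.

\subsection{Offers under General Demand}

The following assumption is in force throughout.

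\begin{assumption}\label{a:1}
$D:(0,\infty)\to[0,\infty)$ is nonincreasing and left-continuous, and $0<\int_0^\infty D<\infty$.
\end{assumption}

Profit per consumer, $\pi(p)=pD(p)$ with $\pi(0)=0$, is then left-continuous and upper semicontinuous, and it vanishes at $0$ and at infinity. It attains a maximum, which I normalize to $1$. It may have several peaks. Its running maximum $\bar\pi(p)=\max_{p'\le p}\pi(p')$ is continuous and is positive for $p>0$. I call $\bar\pi(p)$ the \emph{offer} associated with $p$. For $x\in[0,1]$ define
\[
p(x)=\min\{p:\bar\pi(p)=x\},\qquad v(x)=\int_{p(x)}^\infty D .
\]
Then $\pi(p(x))=x$, the function $p(\cdot)$ is strictly increasing, and $v$ is bounded, monotone, and continuous at $0$ and $1$. Some results need more.

\begin{assumption}\label{a:2}
The monopoly price is unique and $v$ is concave.
\end{assumption}

The increasing-elasticity assumption of \citet{tekdir2026} implies Assumption~\ref{a:2} with $v$ strictly concave \citep{av2019}.

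\subsection{Equilibrium as a Set of Inequalities}

Let $X_i=\bar\pi(p_i)$ be firm $i$'s offer and $X=\min_{i\in S}X_i$ the offer paid. Let $Y_i=\min_{j\in S\setminus\{i\}}X_j$, with $Y_i=\infty$ if $S=\{i\}$. The law $G$ of $X$ is the \emph{offer distribution}. For Borel $A\subseteq[0,1]$ put
\[
G_i(A)=\Pr(X\in A,\ i\text{ sells}),\qquad R_i(A)=\int_Ax\,dG_i,\qquad R(A)=\int_Ax\,dG .
\]
I abbreviate $T(x)=G([x,1])$ and $R(x)=R([x,1])$.

\begin{lemma}[obedience]\label{lem:ic}
In every equilibrium the price paid almost surely earns exactly $X$, and
\begin{equation}\label{eq:ic}
R_i(A)\ \ge\ z\Pr(i\in S,\ X_i\in A,\ Y_i\ge z)
\end{equation}
for all $i$, all Borel $A$, and all $z\in(0,1]$. Conversely, any joint law of $S$ and $(X_i)_{i\in S}$ that satisfies \eqref{eq:ic} arises in an equilibrium, with prices $p(X_i)$, under some information structure.
\end{lemma}

The left side of \eqref{eq:ic} is what firm $i$ earns on the occasions when its offer is in $A$. The right side is what it could earn on those occasions by offering just under $z$. Firm $i$'s profit is $u_i=R_i([0,1])$, and industry profit $P$ is the mean of $G$. Taking $A=[0,1]$ and $z=1$ shows that $u_i\ge\gamma_i$.

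\subsection{Balanced Markets and the Question}

For $\rho\in(0,1)$, call a market \emph{$\rho$-balanced} if nobody considers more than two firms and $\gamma_i=\rho r_i$ for all $i$. Then $\sum_ir_i=2-\kappa$, so $\kappa=2\rho/(1+\rho)$. The symmetric duopoly with $\gamma_1=\gamma_2=\rho/(1+\rho)$ is the leading example.

Suppose firms in such a market have no information and draw offers independently from $F(x)=(1-\rho/x)/(1-\rho)$ on $[\rho,1]$. An offer $x$ in this range sells to a mass $\rho r_i/x$ of consumers and earns $\rho r_i$. No price earns more, so this is an equilibrium. Its offer distribution, denoted $H_\rho$, has
\begin{equation}\label{eq:H}
\text{density }\ \frac{2\rho^2}{(1-\rho^2)\,x^3}\ \text{ on }[\rho,1],\qquad\text{and mean }\ \frac{2\rho}{1+\rho}.
\end{equation}
Set $H_0=\delta_0$ and $H_1=\delta_1$, the Bertrand and monopoly outcomes. Define
\[
c(\rho)=\int v\,dH_\rho,\qquad \Csym(P)=c\Bigl(\frac{P}{2-P}\Bigr),\qquad \ell(P)=(1-P)v(0)+Pv(1).
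\]
The function $c$ is continuous on $[0,1]$. The \emph{symmetric curve} is $\Sigma=\{(\Csym(P),P):0\le P\le1\}$.

Let $\U_n$ be the set of pairs $(C,P)$ of consumer surplus and industry profit that arise for some $n$-firm market, some information structure, and some equilibrium. The aim is to find $\U_n$.

\section{The Welfare Set}\label{sec:set}

\subsection{The Gain from Undercutting}

For a distribution $G$ on $[0,1]$ with mean $P$, define
\[
\Phi_G(x)=2xT(x)-R(x)=\int_{[x,1]}(2x-y)\,G(dy),\qquad 0\le x\le1 .
\]
If every consumer considered two firms, $\Phi_G(x)$ would be the sum of the firms' unilateral gains from capping their offers just below $x$. The map $G\mapsto\Phi_G$ is linear, and $\Phi_G$ is continuous except at atoms of $G$ in $(0,1)$. Checking point masses gives
\begin{gather}
\Phi_G(0)=-P,\qquad \Phi_G(1)=G(\{1\}),\qquad \Phi_G(x)\le2x-P,\label{eq:basic}\\
\int_x^1\Phi_G=x\int(y-x)^+\,G(dy).\label{eq:int}
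\end{gather}
In particular $\int_0^1\Phi_G=0$. For a balanced market, \eqref{eq:H} gives a tent with its peak at $\rho$:
\begin{equation}\label{eq:tent}
\Phi_{H_\rho}(x)=\min\Bigl\{2x-\frac{2\rho}{1+\rho},\ \frac{2\rho^2}{1-\rho^2}(1-x)\Bigr\}.
\end{equation}

\begin{lemma}[concavity]\label{lem:conc}
In every equilibrium, $G$ has no atom in $(0,1)$ and $\Phi_G$ is concave.
\end{lemma}

\begin{proof}
\emph{Two deviations.} Fix $0<a<b\le1$ and let $A=[a,b)$. Let $N$ count the firms in $S$ whose offers lie in $A$. Summing \eqref{eq:ic} over firms, first with $z=a$ and then with $z=b$, gives
\[
R(A)/a\ge\E\bigl[N\one\{X\in A\}\bigr],\qquad R(A)/b\ge\Pr(X\in A,\ N=1).
\]
When $X\in A$ we have $N\ge1$, and hence $N+\one\{N=1\}\ge2$. Adding the two inequalities,
\begin{equation}\label{eq:key}
\Bigl(\frac1a+\frac1b\Bigr)R(A)\ \ge\ 2G(A).
\end{equation}

\emph{No atoms.} The function $y/a+y/b-2$ equals $-(b-a)/b$ at $y=a$ and is at most $(b-a)/a$ on $(a,b)$. So \eqref{eq:key} implies $G(\{a\})/b\le G((a,b))/a$. Letting $b\downarrow a$ gives $G(\{a\})=0$. Thus $\Phi_G$ is continuous on $[0,1]$.

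\emph{Concavity.} I claim that
\begin{equation}\label{eq:trap}
\int_a^b\Phi_G-(b-a)\frac{\Phi_G(a)+\Phi_G(b)}2=\frac{a+b}{2}R(A)-ab\,G(A).
\end{equation}
By linearity it suffices to take $G=\delta_y$. If $y\notin A$, then $\Phi_G$ is affine on $[a,b]$ and both sides vanish. If $y\in A$, the left side is $a(y-a)-\frac12(b-a)(2a-y)=\frac12(a+b)y-ab$, as claimed.

By \eqref{eq:key}, the expression \eqref{eq:trap} is nonnegative. Suppose $\Phi_G$ fell strictly below one of its chords on $(0,1]$. On a maximal interval $(a,b)$ where it does so, the left side of \eqref{eq:trap} would be negative. So $\Phi_G$ is concave on $(0,1]$, and by continuity on $[0,1]$.
\end{proof}

Because $\bar\pi$ is flat at no more than countably many levels and $G$ has no interior atom, the price paid is almost surely $p(X)$ when $X<1$. When $X=1$ it is a monopoly price. If that price is unique, then
\begin{equation}\label{eq:C}
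C=\int v\,dG .
\end{equation}

\subsection{Reducing Every Market to Symmetric Duopolies}

\begin{theorem}[equilibrium distributions]\label{thm:dist}
Under Assumption~\ref{a:1}, for every $n\ge2$ and every distribution $G$ on $[0,1]$, the following are equivalent.
\begin{enumerate}[label=(\roman*),nosep]
\item $G$ is the offer distribution of an equilibrium, for some $n$-firm market and some information structure.
\item $\Phi_G$ is concave.
\item On $(0,1)$, $G$ has a density $g$ such that $x^3g(x)$ is nondecreasing.
\item $G=\int H_\rho\,\nu(d\rho)$ for a probability measure $\nu$ on $[0,1]$.
\end{enumerate}
\end{theorem}

I call such a distribution \emph{attainable}. Part~(iv) says that offers in any market look as if consumers had been sorted publicly into symmetric duopolies. Under unit demand offers are prices, and part~(iii) is then the only restriction that the model places on the distribution of sale prices below the valuation.

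\begin{proof}
Lemma~\ref{lem:conc} shows that (i) implies (ii).

Assume (ii) and write $\Phi=\Phi_G$. It is concave and continuous on $[0,1]$, hence absolutely continuous. Let $\Phi'$ be its right derivative. By \eqref{eq:int} and integration by parts,
\begin{equation}\label{eq:T}
x^2T(x)=x\Phi(x)-\int_0^x\Phi=\int_0^xy\,\Phi'(y)\,dy .
\end{equation}
So $G$ has a density $g=-T'$ on $(0,1)$, with
\[
x^3g(x)=2x^2T(x)-x^2\Phi'(x)=\int_0^x2y\bigl(\Phi'(y)-\Phi'(x)\bigr)dy .
\]
The integrand is nonnegative and nondecreasing in $x$, which gives (iii).

Assume (iii) and let $h$ be the right-continuous version of $x^3g(x)$. Integrability of $g$ forces $h(0+)=0$, so $g(x)=\int x^{-3}\one\{\rho\le x\}\,dh(\rho)$. By \eqref{eq:H}, part~(iv) holds with $\nu(d\rho)=\frac{1-\rho^2}{2\rho^2}\,dh(\rho)$ on $(0,1)$ and with the atoms of $G$ at $0$ and $1$.

Assume (iv). Draw $\rho$ from $\nu$, announce it, and draw $S$ from the symmetric duopoly of firms $1$ and $2$ with ratio $\rho$. This gives (i).
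\end{proof}

\subsection{Least and Greatest Dispersion}

A distribution $G$ is a \emph{mean-preserving spread} of $G'$ if the means agree and $\int(y-x)^+dG\ge\int(y-x)^+dG'$ for all $x$. In that case $\int v\,dG\le\int v\,dG'$ for concave $v$, strictly so if $v$ is strictly concave and $G\neq G'$ \citep{rs1970}. By \eqref{eq:int}, this order can be read from $\Phi$. The next lemma is stated with a general ceiling $L$ because Section~\ref{sec:known} uses it again.

\begin{lemma}[extreme distributions]\label{lem:ext}
Let $0\le d\le P$. Let $L$ be continuous and concave on $[0,1]$, with $L(0)=-P$ and $L(x)\le2x-P$. Let $\F$ be the set of attainable $G$ with mean $P$, $G(\{1\})\ge d$, and $\Phi_G\le L$.
\begin{enumerate}[label=(\roman*),nosep]
\item $\F$ is nonempty if and only if $L(1)\ge d$ and $\int_0^1L\ge0$.
\item In that case there are $G^+,G^-\in\F$ such that every $G\in\F$ is a mean-preserving spread of $G^+$, and $G^-$ is a mean-preserving spread of every $G\in\F$. If $\int_0^1L=0$, then $\Phi_{G^+}=\Phi_{G^-}=L$. Otherwise
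\[
\Phi_{G^+}(x)=\min\{L(x),\,d+b(1-x)\},\qquad \Phi_{G^-}(x)=\min\{L(x),\,ax-P\},
\]
for any $b\ge-(P+d)$ and $a\ge P+d$ that make these functions integrate to zero.
\end{enumerate}
\end{lemma}

Since $\F$ is convex, for concave $v$ the values of $\int v\,dG$ on $\F$ fill the interval from $\int v\,dG^-$ to $\int v\,dG^+$. For convex $v$ the endpoints change places.

\subsection{Characterization}

Let $\bar p$ be the highest monopoly price and $\bar M=(\int_{\bar p}^\infty D,\,1)$.

\begin{theorem}[the welfare set]\label{thm:welfare}
Let $n\ge2$.
\begin{enumerate}[label=(\roman*),nosep]
\item Under Assumption~\ref{a:1}, $\U_n$ is the convex hull of $\Sigma\cup\{\bar M\}$. If the monopoly price is unique, $\U_n$ is the convex hull of $\Sigma$, and each of its points is produced by a public segmentation of a duopoly into at most two symmetric segments.
\item Under Assumptions~\ref{a:1} and~\ref{a:2},
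\[
\U_n=\{(C,P):\ 0\le P\le1,\ \ \ell(P)\le C\le\Csym(P)\}.
\]
If $v$ is strictly concave, then $\ell(P)<\Csym(P)<v(P)$ for $0<P<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Write an equilibrium distribution as $\int H_\rho\,d\nu$. The components with $\rho<1$ contribute points of $\Sigma$. The atom at $1$ contributes a point on the segment from $(v(1),1)\in\Sigma$ to $\bar M$. The outcome is an average of these points, so it lies in the convex hull.

Conversely, symmetric duopolies produce $\Sigma$, captives charged $\bar p$ produce $\bar M$, and public segmentations produce convex combinations. With a unique monopoly price, $\bar M\in\Sigma$. The curve $\Sigma$ is connected, and by Fenchel's refinement of Carath\'eodory's theorem every point in the convex hull of a connected planar set is a combination of two of its points \citep{eggleston1958}.

(ii) The cases $P=0$ and $P=1$ are immediate. For $0<P<1$, apply Lemma~\ref{lem:ext} with $L(x)=2x-P$ and $d=0$. By \eqref{eq:basic}, $\F$ contains all attainable distributions with mean $P$. By \eqref{eq:tent}, $G^+=H_{P/(2-P)}$. Taking $a=2P$ gives $G^-=(1-P)\delta_0+P\delta_1$. The formula now follows from \eqref{eq:C}. The strict inequalities hold because $H_\rho$ has a density, by Jensen's inequality and because $v>\ell$ on $(0,1)$.
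\end{proof}

\paragraph{Demand without concavity} Part~(i) covers kinks, jumps, and profit functions with several peaks. The lens formula can then fail. For example, take $D(p)=(1+p^{-1/2})/2$ on $(0,1]$ and zero above. Here $v'(x)=-(2\sqrt p+2)/(2\sqrt p+1)$ at $p=p(x)$, so $v$ is strictly convex. The two edges exchange roles: at a given profit, the symmetric duopoly is worst for consumers and perfect segmentation is best.

\section{Which Markets Reach the Edges}\label{sec:edges}

\begin{theorem}[the edges]\label{thm:edges}
Let Assumptions~\ref{a:1} and~\ref{a:2} hold with $v$ strictly concave, and fix a market.
\begin{enumerate}[label=(\roman*),nosep]
\item \emph{Upper edge.} Let $0<P<1$ and $\rho=P/(2-P)$. Some information structure and equilibrium produce $(\Csym(P),P)$ if and only if the market is $\rho$-balanced.
\item \emph{Lower edge.} The market reaches exactly one point of the lower edge, $(\ell(\kappa),\kappa)$. In every equilibrium that does so, captives pay the monopoly price and all other consumers pay zero.
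\end{enumerate}
\end{theorem}

\begin{proof}
(i) A $\rho$-balanced market produces $H_\rho$ without any information. Conversely, suppose an equilibrium reaches the point. Its distribution is a mean-preserving spread of $H_\rho$ with the same consumer surplus, so it equals $H_\rho$. Hence $X\ge\rho$ almost surely, and \eqref{eq:ic} with $A=[0,1]$ and $z=\rho$ gives $u_i\ge\rho r_i$. Also $u_i\ge\gamma_i$, so $P\ge\kappa$. Therefore
\[
P=\sum_iu_i\ \ge\ \rho\sum_ir_i=\rho\,\E|S|\ \ge\ \rho(2-\kappa)\ \ge\ \rho(2-P)=P .
\]
Equality holds throughout. So $|S|\le2$ almost surely and $\gamma_i=u_i=\rho r_i$ for all $i$.

(ii) Since $v>\ell$ on $(0,1)$, the lower edge requires $X\in\{0,1\}$. Then \eqref{eq:ic} with $A=[0,1)$ and $z=1$ shows that every captive pays $1$. Summing \eqref{eq:ic} with $A=\{1\}$ and $z=1$ gives $G(\{1\})\ge\E[|S|\one\{X=1\}]$, so nobody else does. Revealing $S$ to all firms produces this outcome.
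\end{proof}

Firms need not be of equal size to reach the upper edge. A hub that shares consumers with several small rivals will do, provided the ratios $\gamma_i/r_i$ agree. By contrast, any positive mass of consumers who compare three firms keeps the market off the interior of that edge under every information structure.

\section{When the Composition Is Known}\label{sec:known}

\subsection{Any Duopoly}

Let $n=2$ and fix $(\gamma_1,\gamma_2)$. For a pair of profits $u=(u_1,u_2)$, define
\[
L_u(x)=\min\{\,2x-u_1-u_2,\ \ 2\gamma_1x-u_1+u_2,\ \ 2\gamma_2x+u_1-u_2\,\}.
\]

\begin{theorem}[a given duopoly]\label{thm:duo}
Under Assumption~\ref{a:1}, an offer distribution $G$ and profits $u$ arise together in an equilibrium under some information structure if and only if $G$ is attainable, has mean $u_1+u_2$, and
\begin{equation}\label{eq:duo}
u_1\ge\gamma_1,\qquad u_2\ge\gamma_2,\qquad G(\{1\})\ge|u_1-u_2|,\qquad \Phi_G\le L_u .
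\end{equation}
Hence $u$ is an equilibrium profit pair if and only if $u_i\ge\gamma_i$ for both firms, $L_u(1)\ge|u_1-u_2|$, and $\int_0^1L_u\ge0$. If Assumption~\ref{a:2} also holds, the consumer surpluses compatible with such a pair form the interval $[\int v\,dG^-,\int v\,dG^+]$, with $G^\pm$ given by Lemma~\ref{lem:ext} for $L=L_u$ and $d=|u_1-u_2|$.
\end{theorem}

The proof shows that the two firms always make equally many sales at every offer strictly between $0$ and $1$, however unequal their captive bases or their information. Any difference in profit is earned at the monopoly offer, which explains the third condition in \eqref{eq:duo}. The fourth says that neither firm gains from a uniform price cut.

\begin{proposition}[largest profit]\label{prop:max}
In a duopoly with $\gamma_1\ge\gamma_2$ and $0<\kappa<1$, the largest industry profit over all information structures and equilibria is
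\[
\tfrac12\Bigl(\gamma_1-\gamma_2+\sqrt{(\gamma_1+3\gamma_2)(4-3\gamma_1-\gamma_2)}\Bigr).
\]
\end{proposition}

For $\gamma_1=\gamma_2$ this is $\sqrt{\kappa(2-\kappa)}$, the value found by \citet{bbm2021}.

\subsection{Any Symmetric Oligopoly}

A market is \emph{symmetric} if $\gamma_S$ depends only on $|S|$. Write $G^k(A)=\Pr(|S|=k,\ X\in A)$.

\begin{theorem}[a given symmetric market]\label{thm:count}
Let Assumption~\ref{a:1} hold, and fix a symmetric market in which a share $\mu_k$ of consumers consider $k$ firms. Measures $G^1,\dots,G^n$ on $[0,1]$ with masses $\mu_1,\dots,\mu_n$ arise in an equilibrium under some information structure if and only if $G=\sum_kG^k$ is attainable and
\begin{equation}\label{eq:count}
G^1(A)\le R(A)\ \text{ for all Borel }A,\qquad x\sum_kk\,G^k([x,1])\le R(x)\ \text{ for all }x\in(0,1].
\end{equation}
The conditions remain necessary in asymmetric markets.
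\end{theorem}

The first inequality rules out a jump to the monopoly price, and the second rules out uniform price cuts. Together with the concavity of $\Phi_G$, they exhaust the implications of equilibrium.

\subsection{A Known Captive Share}

\begin{proposition}[the welfare set at a given captive share]\label{prop:share}
Let Assumptions~\ref{a:1} and~\ref{a:2} hold and fix $\kappa\in(0,1)$. Across all numbers of firms, markets with captive share $\kappa$, information structures, and equilibria, the pair $(C,P)$ arises if and only if $\kappa\le P\le\sqrt{\kappa(2-\kappa)}$ and $\underline C\le C\le\overline C$, where
\begin{align*}
\underline C&=\kappa\,v(1)+\frac{P^2-\kappa^2}{2\kappa}\,c\Bigl(\frac\kappa P\Bigr)+\Bigl(1-\frac{P^2+\kappa^2}{2\kappa}\Bigr)v(0),\\
\overline C&=(1-w)\,c\Bigl(\frac{P}{2-\kappa}\Bigr)+w\,c\Bigl(\frac{P^2}{\kappa(2-\kappa)}\Bigr),\qquad w=\frac\kappa2+\frac{P^2}{2(2-\kappa)} .
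\end{align*}
The symmetric duopoly reaches all of these pairs.
\end{proposition}

At $P=\kappa$ the interval is the whole slice of the lens. At the largest profit it shrinks to a point.

\section{An Example with Linear Demand}\label{sec:linear}

For $D(p)=2-p$ on $(0,2]$, $v(x)=1-x/2+\sqrt{1-x}$. Written in terms of $\rho$, Proposition~1 of \citet{tekdir2026} reads
\[
c(\rho)=\frac1{1+\rho}+\frac{(2-\rho)\sqrt{1-\rho}-\rho^2\operatorname{artanh}\sqrt{1-\rho}}{2(1-\rho^2)} .
\]
Table~\ref{tab} evaluates Theorem~\ref{thm:welfare} and Proposition~\ref{prop:share}. Both columns allow any number of firms and any information.

\begin{table}[ht]
\centering
\begin{tabular}{ccc}
\toprule
Profit & Composition unknown & Captive share $1/2$\\
\midrule
$1/2$ & $[1.250,\ 1.444]$ & $[1.250,\ 1.444]$\\
$3/4$ & $[0.875,\ 1.107]$ & $[0.947,\ 1.098]$\\
$\sqrt3/2$ & $[0.701,\ 0.916]$ & $0.817$\\
\bottomrule
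\end{tabular}
\caption{Range of consumer surplus for $D(p)=2-p$.}\label{tab}
\end{table}

In the duopoly $\gamma=(0.4,0.2)$, uniform pricing earns $0.7$, and the best public segmentation, which has two nested segments, earns $0.84$ \citep{csz2026}. By Proposition~\ref{prop:max}, private signals raise profit to about $0.906$. This market cannot produce that outcome with public information. By Theorem~\ref{thm:welfare}, a different duopoly can.

\section{Conclusion}\label{sec:end}

With a common demand curve and a common cost, public segmentations of symmetric duopolies already generate every offer distribution that competition among any number of privately informed firms can generate. This determines the welfare set for general demand and shows that, under Assumption~\ref{a:2}, the duopoly lens is the answer for every oligopoly. Private information matters for which market produces a given outcome, and I have described that dependence for duopolies and symmetric oligopolies. For a given asymmetric market with three or more firms I obtain only necessary conditions. Consumers with different demand curves and firms with different costs are not covered.

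\section*{Appendix: Proofs}

\subsection*{Proof of Lemma~\ref{lem:ic}}

If firm $i$ replaces $p_i$ by $p(X_i)\le p_i$, it keeps every sale and earns $X_i\ge\pi(p_i)$ on each. In equilibrium, therefore, $\pi(p_i)=X_i=X$ almost surely when $i$ sells, and its profit on the event $X_i\in A$ is $R_i(A)$. Suppose that on this event it charges $p(z')$ instead, where $z'<z$. It then sells whenever $i\in S$ and $Y_i\ge z$, since those rivals charge strictly more than $p(z')$. Letting $z'\uparrow z$ gives \eqref{eq:ic}.

For the converse, tell each firm in $S$ its own offer, and tell the others that they are not considered. Suppose firms charge $p(X_i)$. A deviation to a price $p$ with $\bar\pi(p)=z$ earns at most $z$ per sale and sells only if $Y_i\ge z$. Since \eqref{eq:ic} holds for all $A$, the quantity $z\Pr(Y_i\ge z\mid i\in S,X_i)$ is almost surely at most the conditional profit from obeying, simultaneously for all rational $z\in(0,1]$. The quantity is left-continuous in $z$, so the bound holds for all $z$. \qed

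\subsection*{Proof of Lemma~\ref{lem:ext}}

\emph{Step 1: recovering a distribution.} Let $\Phi$ be continuous and concave on $[0,1]$, with $\int_0^1\Phi=0$, $\Phi(1)\ge0$, and $\Phi(x)\le\Phi(0)+2x$. I show that $\Phi=\Phi_G$ for some $G$. Following \eqref{eq:T}, define for $x\in(0,1]$
\[
T(x)=\frac{x\Phi(x)-\int_0^x\Phi}{x^2}=\int_0^1s\,\Phi'(sx)\,ds .
\]
This function is continuous. It is nonincreasing because $\Phi'$ is, and it is at most $1$ because $\Phi'\le2$. Moreover $T(1)=\Phi(1)\ge0$. So $T$ is the tail of a distribution $G$ on $[0,1]$ with no interior atom. The function $x^{-1}\int_x^1\Phi$ vanishes at $1$ and has derivative $-T$, so it equals $\int(y-x)^+dG$. By \eqref{eq:int} and continuity, $\Phi=\Phi_G$. By Theorem~\ref{thm:dist}, $G$ is attainable, and by \eqref{eq:T} it is unique.

\emph{Step 2: existence.} If $G\in\F$, then $L(1)\ge\Phi_G(1)\ge d$ and $\int L\ge\int\Phi_G=0$. Conversely, assume these two inequalities. If $\int L=0$, then Step~1 applies to $L$, and $L$ is the only continuous function below $L$ with zero integral. So $\F$ is a single point.

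Let $\int L>0$. At $b=-(P+d)$ and at $a=P+d$, the two lines in the statement both equal the chord from $(0,-P)$ to $(1,d)$. This chord lies below $L$ and has integral $(d-P)/2\le0$. As $b$ or $a$ grows, the integral of the corresponding minimum rises continuously to $\int L>0$. So suitable $a$ and $b$ exist. The resulting functions $\Phi^\pm$ are concave, lie below $L$, equal $-P$ at $0$, and are at least $d$ at $1$. Step~1 gives $G^\pm\in\F$.

\emph{Step 3: single crossing.} Let $G\in\F$. By concavity, the set where $\Phi_G(x)\ge d+b(1-x)$ is an interval, and it contains $1$. On it, $\Phi_G\ge\Phi^+$. Off it, $\Phi_G$ lies below both the line and $L$, so $\Phi_G\le\Phi^+$. Thus $\Phi_G-\Phi^+$ is first nonpositive and then nonnegative, and it integrates to zero. Hence $\int_x^1\Phi_G\ge\int_x^1\Phi^+$ for all $x$, and by \eqref{eq:int} $G$ is a mean-preserving spread of $G^+$.

Likewise, the set where $\Phi_G(x)\ge ax-P$ is an interval containing $0$. So $\Phi_G-\Phi^-$ is first nonnegative and then nonpositive, and $G^-$ is a mean-preserving spread of $G$. \qed

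\subsection*{Placing the Losing Offers}

Theorems~\ref{thm:duo} and~\ref{thm:count} prescribe the winning offers, and the task is to choose the losing ones. These must be close enough above the winner to deter price increases, yet far enough above it that the losers do not want to cut. The next lemma does this.

\begin{lemma}\label{lem:place}
Let $Q$ be a finite measure on $(0,1]$ that has a density $f$ on $(0,1)$, with $x^3f(x)$ nondecreasing. Let $e\ge0$ be integrable on $(0,1)$, and suppose that
\begin{equation}\label{eq:hall}
\int_z^1\bigl[(1-x)f(x)+e(x)\bigr]dx\ \le\ \int_{[z,1]}\Bigl(\frac yz-1\Bigr)Q(dy)
\end{equation}
for every $z\in(0,1)$ with $\int_z^1e>0$. Define $\lambda_0(dx,dy)=xf(x)y^{-2}\one\{x<y<1\}\,dx\,dy$. Then there is a probability kernel $K(x,\cdot)$, concentrated on $(x,1]$, such that $\lambda=\lambda_0+e(x)\,dx\,K(x,dy)$ satisfies
\begin{equation}\label{eq:cap}
\lambda([z,1)\times A)\le\int_A\Bigl(\frac yz-1\Bigr)^+Q(dy)\qquad\text{for all }z\in(0,1]\text{ and Borel }A\subseteq(0,1].
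\end{equation}
\end{lemma}

\begin{proof}
Let $\beta(dx,dy)=yx^{-2}\one\{0<x<y\}\,dx\,Q(dy)$. The right side of \eqref{eq:cap} equals $\beta([z,1)\times A)$. Since $x^3f(x)\le y^3f(y)$ for $x<y$, the difference $\sigma=\beta-\lambda_0$ is a nonnegative measure.

Put $s(z)=\sigma([z,1)\times(0,1])$ and $t(z)=\int_z^1e$. Both are finite, continuous, and nonincreasing on $(0,1]$, and both vanish at $1$. The first marginal of $\lambda_0$ has density $(1-x)f(x)$, so \eqref{eq:hall} and $s\ge0$ give $s\ge t$. For $\theta\in(0,t(0))$ define
\[
x(\theta)=\max\{z:t(z)\ge\theta\},\qquad w(\theta)=\max\{z:s(z)\ge\theta\}\ \ge\ x(\theta).
\]
Under Lebesgue measure on $\theta$, the variable $x(\theta)$ has density $e$. The variable $w(\theta)$ has tail $\min\{s,t(0)\}$, so its measure is a restriction of the first marginal of $\sigma$.

Draw $y$ from the conditional law of $\sigma$ given that the first coordinate is $w(\theta)$. Then $y>w\ge x$, and the joint measure of $(w,y)$ is at most $\sigma$. Let $K$ be the conditional law of $y$ given $x$. The mass of $\{x\ge z,\,y\in A\}$ is at most that of $\{w\ge z,\,y\in A\}$, which is at most $\sigma([z,1)\times A)$. Adding $\lambda_0$ gives \eqref{eq:cap}.
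\end{proof}

\paragraph{Checking obedience} Both constructions below have no ties at a positive winning offer, and in both a firm offers $0$ only when a rival does. Suppose that for firm $j$:
\begin{enumerate}[label=(\alph*),nosep]
\item its sales at positive offers have measure $Q$;
\item among its sales at $x\in(0,1)$, those with a rival offer below $z$ have density at least $\int_x^zxf(x)y^{-2}dy=f(x)(1-x/z)$, for each $z\in(x,1]$;
\item over the consumers it loses at a positive winning offer, the pair (winning offer, own offer) has a measure $\lambda$ that satisfies \eqref{eq:cap}.
\end{enumerate}
Then \eqref{eq:ic} holds for firm $j$. Both sides are additive in $A$, so three cases suffice.

If $A=\{0\}$, the right side is zero. If $A\subseteq(0,z)$, the event in \eqref{eq:ic} requires $j$ to sell with no rival below $z$. By (b), its probability is at most $\int_Af(x)(x/z)\,dx=R_j(A)/z$. If $A\subseteq[z,1]$, the event requires $j$ either to sell or to lose to an offer of at least $z$. By (c), its probability is at most $Q(A)+\int_A(y/z-1)\,dQ=R_j(A)/z$.

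\subsection*{Proof of Theorem~\ref{thm:duo}}

Throughout, $\{i,j\}=\{1,2\}$.

\emph{Step 1: equal sales at interior offers.} In an equilibrium, $G$ is attainable, so $G_1$ and $G_2$ have densities $g_1$ and $g_2$ on $(0,1)$. Let $A=[a,b)\subset(0,1)$. If $X\in A$, then either $j\in S$, $X_j\in A$, and $Y_j\ge a$, or else $i\in S$, $X_i\in A$, and $Y_i\ge b$. By \eqref{eq:ic}, $G(A)\le R_j(A)/a+R_i(A)/b$, that is,
\[
\int_a^b\Bigl(1-\frac xb\Bigr)g_i(x)\,dx\ \le\ \int_a^b\Bigl(\frac xa-1\Bigr)g_j(x)\,dx .
\]
Let $a$ be a Lebesgue point of both densities. Divide by $(b-a)^2$ and let $b\downarrow a$ to get $g_i(a)/(2a)\le g_j(a)/(2a)$. Exchanging the firms shows that $g_1=g_2$ almost everywhere.

\emph{Step 2: necessity.} We already know that $u_i\ge\gamma_i$. By Step~1, $u_1-u_2=G_1(\{1\})-G_2(\{1\})$, so $G(\{1\})\ge|u_1-u_2|$. For the same reason, for $x\in(0,1]$,
\begin{equation}\label{eq:half}
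R_j([x,1])=\tfrac12\bigl(R(x)+u_j-u_i\bigr).
\end{equation}
Taking $A=[x,1]$ and $z=x$ in \eqref{eq:ic} gives
\begin{equation}\label{eq:cut}
R_j([x,1])\ \ge\ x\bigl(T(x)-\gamma_i\bigr).
\end{equation}
Given \eqref{eq:half}, this is the inequality $\Phi_G(x)\le2\gamma_ix-u_i+u_j$. Together with \eqref{eq:basic}, it yields $\Phi_G\le L_u$.

\emph{Step 3: sufficiency.} Let $G$ and $u$ satisfy the conditions. Put $f=g/2$ and $m_i=\frac12(G(\{1\})+u_i-u_j)\ge0$. Let $Q_i$ have density $f$ on $(0,1)$ and an atom $m_i$ at $1$. Then $Q_i$ has revenue $m_i+\int_0^1xf=u_i$. With $Q_j$ in place of $G_j$, \eqref{eq:half} holds, and $\Phi_G\le L_u$ gives \eqref{eq:cut}.

The inequality $\Phi_G(1)\le L_u(1)$ gives $m_i\le\gamma_i$. Since also $\gamma_i\le u_i$, there is $t_i\in[0,1]$ with
\[
\int_{t_i}^1xf(x)\,dx=\gamma_i-m_i .
\]
Let $e_i(x)=xf(x)\one\{x<t_i\}$. For $0<z<t_i$, the left side of \eqref{eq:hall} with $e=e_i$ is $Q_i([z,1])-\gamma_i$. Hence \eqref{eq:hall} for the pair $(Q_j,e_i)$ is exactly \eqref{eq:cut} at $z$. Let $\lambda_i$ be the measure that Lemma~\ref{lem:place} provides for this pair.

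Assign consumers and offers as follows, for $i=1,2$ in the last three items.
\begin{itemize}[nosep]
\item A mass $G(\{0\})$ consider both firms, and both offer $0$.
\item A mass $m_i$ are captive to $i$ and receive offer $1$.
\item Further captives of $i$ receive offers $x\in(t_i,1)$ with density $xf(x)$.
\item Further consumers consider both firms, with $(X_i,X_j)$ distributed as $\lambda_i$. They buy from $i$.
\end{itemize}
Firm $i$ has $\gamma_i$ captives. Its sales at $x\in(0,1)$ have density $xf\one\{x>t_i\}+(1-x)f+e_i=f$. So the total mass is one, the offer distribution is $G$, and profits are $u$. For firm $j$, (a) holds with $Q=Q_j$, (b) holds because $\lambda_j\ge\lambda_0$, and (c) holds with $\lambda=\lambda_i$. Lemma~\ref{lem:ic} completes the construction.

The last two claims of the theorem follow from Lemma~\ref{lem:ext} and \eqref{eq:C}. \qed

\subsection*{Proof of Theorem~\ref{thm:count}}

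\emph{Necessity.} Theorem~\ref{thm:dist} shows that $G$ is attainable. Sum \eqref{eq:ic} over firms. The choice $z=1$ gives the first inequality in \eqref{eq:count}. The choice $A=[x,1]$, $z=x$ gives the second. Symmetry is not used.

\emph{Sufficiency.} Each $G^k$ has a density $g^k$ on $(0,1)$. The first inequality gives $G^1(\{0\})=0$ and $g-g^1\ge(1-x)g$ almost everywhere. The second, at $x=1$, gives $G^k(\{1\})=0$ for $k\ge2$. Hence
\[
e(x)=\sum_k(k-1)g^k(x)-(1-x)g(x)\ \ge\ 0 .
\]
With $Q$ the restriction of $G$ to $(0,1]$, condition \eqref{eq:hall} is the second inequality in \eqref{eq:count}. Let $K$ and $\lambda$ be given by Lemma~\ref{lem:place}.

Draw $(k,x)$ from $(G^k)_k$. Draw $S$ uniformly among sets of size $k$, and give offer $x$ to a uniformly chosen member. If $x=0$, all members offer $0$. If $0<x<1$ and $k\ge2$, then with probability $(1-x)g(x)/(g(x)-g^1(x))$ one uniformly chosen rival draws its offer from the density $x/((1-x)y^2)$ on $(x,1)$. All remaining rivals draw independently from $K(x,\cdot)$.

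Draws of the first kind give the pairs (winning offer, losing offer) the measure $\lambda_0$. Draws of the second kind occur with density $e(x)$. So the pairs, counted over all losers, have measure $\lambda$. By symmetry, each firm satisfies (a)--(c) with $Q/n$ and $\lambda/n$, and Lemma~\ref{lem:ic} applies. \qed

\subsection*{Proof of Proposition~\ref{prop:max}}

Put $\delta=\gamma_1-\gamma_2$, and define
\[
t=\sqrt{\frac{\gamma_1+3\gamma_2}{4-3\gamma_1-\gamma_2}}=\sqrt{\frac{2\kappa-\delta}{4-2\kappa-\delta}}\in(0,1),\qquad t'=\frac{1+t}2 .
\]
Let $\bar P$ be the value in the statement. For an equilibrium pair $u$ with sum $P$, bound $L_u$ by its first line on $[0,t]$, its second on $[t,t']$, and its third on $[t',1]$. The terms in $u_1-u_2$ cancel, and
\[
0\le\int_0^1L_u\le t^2-Pt+\gamma_1(t'^2-t^2)+\gamma_2(1-t'^2)=t(\bar P-P).
\]
So $P\le\bar P$.

Now take $u_2=(1-\gamma_1)t$ and $u_1=u_2+\delta t'$, whose sum is $\bar P$. The first two lines meet at $t$ and the last two agree at $t'$. The bound is therefore exact, and $\int L_u=0$. Also $L_u(1)=2\gamma_2+u_1-u_2\ge|u_1-u_2|$. Since $\delta\le\kappa$, we have $t^2\ge\kappa/(4-3\kappa)\ge\kappa^2/(2-\kappa)^2$. Hence
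\[
u_1=t(1-\kappa/2)+\delta/2\ge\gamma_1,\qquad u_2\ge u_1-\delta\ge\gamma_2 .
\]
By Theorem~\ref{thm:duo}, $u$ is an equilibrium pair. \qed

\subsection*{Proof of Proposition~\ref{prop:share}}

In any market with captive share $\kappa$ we have $P\ge\kappa$. The second inequality in \eqref{eq:count} gives $x(2T(x)-\kappa)\le R(x)$, that is, $\Phi_G(x)\le\kappa x$. Conversely, by Theorem~\ref{thm:duo} with $\gamma_i=\kappa/2$ and $u_i=P/2$, the symmetric duopoly produces every attainable $G$ with these two properties.

Apply Lemma~\ref{lem:ext} with $d=0$ and $L(x)=\min\{2x-P,\kappa x\}$. For $P\le1$ we have $L(1)=\kappa$ and $\int L=\kappa/2-P^2/(2(2-\kappa))$, which gives the range of $P$. Put $\rho_1=P/(2-\kappa)$ and $\rho_2=P^2/(\kappa(2-\kappa))$, so that $\rho_1\le\rho_2\le1$. I claim that
\[
G^+=(1-w)H_{\rho_1}+wH_{\rho_2},\qquad G^-=\kappa\,\delta_1+\frac{P^2-\kappa^2}{2\kappa}H_{\kappa/P}+\Bigl(1-\frac{P^2+\kappa^2}{2\kappa}\Bigr)\delta_0 .
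\]
Both distributions have mean $P$ by \eqref{eq:H}. By \eqref{eq:tent}, $\Phi_{H_\rho}$ starts with slope $2$, and the slope drops by $2/(1-\rho^2)$ at $\rho$.

Since $1-w=(2-\kappa)(1-\rho_1^2)/2$, the function $\Phi$ of the first distribution equals $L$ on $[0,\rho_2]$. If $\rho_2<1$, it then falls linearly to zero at $1$. The function $\Phi$ of the second distribution has slope $a=\kappa+P^2/\kappa$ on $[0,\kappa/P]$ and equals $\kappa x$ afterwards. These are the forms in Lemma~\ref{lem:ext}. Integrating $v$ gives $\overline C$ and $\underline C$. \qed

\end{document}
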